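# Spatial Induction Heads at Constant Width: In-Context Learning of Cellular Automata with Any Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can learn a cellular automaton in context by gathering each cell's neighborhood and comparing it with earlier ones. Known constructions with absolute positional embeddings have width at least linear in the neighborhood size $k$. We show that constant width is enough. Two attention-only layers of width 23, with enough heads, implement the optimal learning algorithm for every neighborhood, state space and grid. In fixed spatial dimension, $h\ge2$ heads and four GELU neurons give width $O(1+k/h)$. With a third layer, an attention-only transformer needs only a constant number of heads and constant width, whatever the neighborhood. We also prove that two-layer induction circuits need size $k/\operatorname{polylog}k$, even with a freely chosen positional table and exponentially large weights. The optimal size of a spatial induction circuit is therefore linear in $k$, up to logarithms, at depth two, and constant at depth three.

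## 1 Introduction

Induction heads predict a token by finding an earlier occurrence of its context and copying what followed [3]. On a flattened grid, that context is scattered through the sequence. The paper [1] studies this problem for cellular automata with $V$ states and $k$ neighbors in $d$ dimensions. Its main result, Theorem 4.3, is a two-layer transformer with $h$ routing heads, residual width $D$ and MLP width $D_{\rm MLP}$, where

$$D=O\big(hV^{\lceil\lvert\mathcal U\rvert/h\rceil}+d\big),\qquad D_{\rm MLP}=O\big(hV^{\lceil\lvert\mathcal U\rvert/h\rceil}\big).$$

Here $\mathcal U$ is a set of between $k$ and $2k$ offsets. A later version [2] makes the one-head case polynomial. Every one of these width bounds is at least linear in $k$.

We determine how much of this cost is necessary. Our contributions are:

1. We reduce the two-layer width to $O(1+k/h)$ with four GELU neurons, for fixed $d$. With enough heads, an absolute constant width suffices with no MLP, in every dimension (Section 4).
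2. We construct a three-layer attention-only transformer whose width and number of heads depend on $d$ alone (Section 4).
3. We prove that our two-layer size is optimal among induction circuits up to logarithmic factors, which separates depth two from depth three (Section 5).

The table compares the bounds. In our rows, $O(\cdot)$ hides a dependence on $d$ only.

| Construction | Layers | Heads | Width | MLP width |
|---|---|---|---|---|
| [1] | 2 | $h\le\lvert\mathcal U\rvert$ | $O(hV^{\lceil\lvert\mathcal U\rvert/h\rceil}+d)$ | $O(hV^{\lceil\lvert\mathcal U\rvert/h\rceil})$ |
| [2], dedicated heads | 2 | $\lvert\mathcal U\rvert$ | $O(kV+d)$ | 0 |
| [2], shared head | 2 | 1 | $O(k^3+kd\log k)$ for positions alone | $O(Vk^3)$ |
| Theorem 4.4(a) | 2 | $O(k)$ | $O(k^{1/3})$ | 0 |
| Theorem 4.4(a) | 2 | $O(k^2)$ | 23 | 0 |
| Theorem 4.4(b) | 2 | $h\ge2$ | $O(1+k/h)$ | 4 (GELU) |
| Theorem 4.4(c) | 3 | $O(1)$ | $O(1)$ | 0 |

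## 2 Related work

**Markov chain ICL theory.** Rajaraman et al. [4] and Ekbote et al. [5] represent order-$k$ induction heads at width $O(V)$ by weighting the context geometrically, an encoding we also use. Their contexts are contiguous, and their models have a table indexed by relative position. With absolute embeddings, every matrix of attention scores has rank at most $D$, which is the obstacle we face. Using a special token to supply the prior comes from [2, 6].

**Sparse attention and convolution.** Cordonnier et al. [7] express a convolution with one head per offset and quadratic scores. Sanford et al. [8] select $k$ positions in dimension $O(k)$ using the moment curve. Our two-layer routing combines these devices. Our three-layer routing starts from the classical Vandermonde factorization of a Hankel matrix. The new step is to distribute that factorization over tokens in a way that respects the causal mask.

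**Non-linearity from attention.** Giannou et al. [9] linearize the softmax using large constants, and Huben and Morris [10] simulate neurons using attention to a bias token. Lemma 4.2 is a device of the same kind.

**Counting lower bounds.** Our lower bound counts sign patterns [11, 12], layer by layer as in [13], and applies the count to a matrix as in [14]. The additional difficulty is that the positional table has more than $k$ free parameters, so a direct parameter count gives nothing.

## 3 Formulating the problem

### 3.1 Automata and the optimal predictor

We use the setting of [1]. The grid is $\mathcal G=\mathbb Z_{W_1}\times\dots\times\mathbb Z_{W_d}$, with each $W_l\ge2$ and $L$ cells in total. States lie in $\{0,\dots,V-1\}$, where $V\ge2$. A neighborhood consists of distinct offsets $\delta_1,\dots,\delta_k\in\mathcal G$. Its *radius* $\rho$ is the least positive integer such that all offsets have representatives in $[-\rho,\rho]^d$. An unknown rule $f$ generates

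$$x_{t,i}=f(x_{t-1,i+\delta_1},\dots,x_{t-1,i+\delta_k}).$$

The $T\ge2$ time steps are listed in row-major order, with a separator between consecutive steps. Positions are numbered $0,\dots,N-1$, so the first separator is at position $L$. We write $x_n$ for the state at position $n$.

A *target* is the position $n$ of a cell in a step $t\ge1$. Its *configuration* $C_n$ is the tuple of its $k$ parent states. A *match* of $n$ is a target $n'<n$ with $C_{n'}=C_n$. The optimal learning algorithm of [1] is the *lookup predictor*: it copies the state of a match if one exists, and otherwise guesses uniformly.

### 3.2 Transformers and their size

The residual stream starts as $y_n=e(x_n)+p_n\in\mathbb R^D$, with a token embedding $e$ and a free positional table $(p_n)$. Each head adds

$$\sum_{n'\le n}\operatorname{softmax}_{n'}\big(y_n^\top W_{QK}\,y_{n'}\big)\,W_{OV}\,y_{n'}.$$

Both matrices have rank at most the head dimension $d_h\le D$. A layer may end with a residual MLP having one hidden layer of $D_{\rm MLP}$ ReLU or GELU neurons. A linear readout and a softmax at position $n-1$ give the prediction for target $n$. As in [1], arithmetic is exact and there is no layer normalization.

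With at most $h$ heads per layer, we define the *size* as

$$\Sigma=D\,(D+hd_h+D_{\rm MLP}).$$

This measures the weights inside a layer. It excludes the embedding tables and the readout.

**Definition 3.1 (Induction circuit).** A transformer is an *induction circuit* for a neighborhood if its last layer has a single head with the following property. On every trajectory of every rule, whenever a target $n$ has a match, the head at position $n-1$ puts at least $2/3$ of its attention on matches of $n$. The circuit is *$\varepsilon$-accurate* if, on every trajectory and at every target, its prediction is within $\varepsilon$ of the lookup predictor in total variation.

To track magnitudes, put $\Theta=(4\rho)^d+\log(VLT/\varepsilon)$, and note that $k\le\Theta$. A number is *moderate* if its absolute value is at most $2^{\operatorname{poly}(\Theta)}$, for a polynomial that depends on no parameter of the problem. Its logarithm is thus polylogarithmic in the grid volume and the horizon.

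## 4 Constructions for constant-width routing

Our circuits give each configuration a numerical code, such as $\sum_rV^{r-1}C_r$, and retrieve by distance between codes. They never decode the individual states.

**Architectural notation.** A *register* is a coordinate into which heads or neurons write. It starts at zero unless the positional table *preloads* it. We write $[\cdot]$ for an indicator. Every construction has nine basic coordinates:

- a constant, and indicators of step 0, of separators, and of position $L$;
- $\log(1+x_n)$ and the two entries of $v(x_n)=(\cos\frac{2\pi x_n}V,\sin\frac{2\pi x_n}V)$, all taken to be zero at separators;
- two output registers.

A score term of the form $\phi(n)\phi'(n')$ costs at most two more positional coordinates.

### 4.1 Spatial routing

With two layers, the heads divide the offsets among themselves and add their partial codes into shared registers. A head responsible for $m$ displacements needs $O(m)$ positional coordinates, and all heads use the same ones.

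With three layers, tokens divide the work instead. In suitable coordinates, an input at address $\bar a$ contributes to the code at address $a$ with a weight $w(a+\bar a)$. Interpolation gives

$$w(a+\bar a)=\sum_\omega c_\omega\,Q^{\omega a}\,Q^{\omega\bar a}.$$

Each exponential factor is an attention weight with a rank-one score. So a token responsible for $\omega$ can sum over inputs in Layer 1, and the target can sum over $\omega$ in Layer 2.

Causality is the obstacle: the responsible token must lie between the input and the target, and there may be few such tokens. The next lemma shows that nearby pairs need correspondingly few terms.

**Lemma 4.1 (Interpolation that can be truncated).** *Let $Q\ge3$ and $w:\{0,\dots,K-1\}\to\mathbb R$. Let $\sum_\omega c_\omega y^\omega$ be the polynomial of degree less than $K$ that takes the value $w(\nu)$ at $y=Q^\nu$. Then $|c_\omega|\le2^{K+1}\|w\|_1$, and for every $\nu<K$,*

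$$\sum_{\omega\ge2\nu+2}|c_\omega|\,Q^{\omega\nu}\le K2^{K+1}\|w\|_1/Q.$$

### 4.2 Non-linearity without an MLP

A distance between codes involves their squares. The softmax denominator can supply these.

**Lemma 4.2 (Sink heads).** *Fix a position $o$, the sink, whose indicator is in the stream. For a bilinear score $s$ and $n\ge o$, put*

$$Z(n)=\sum_{n'\le n,\ n'\ne o}e^{s(n,n')-s(n,o)}.$$

*For any $\eta\in(0,1)$, one head can add $Z(n)$ to a register with error at most $\eta Z(n)^2$. Two heads can add $Z(n)^2$ with error at most $3\eta Z(n)^3$. Their matrices $W_{OV}$ have rank one, and the weights introduced are $O(\eta^{-2})$.*

Rescaling $W_{OV}$ gives any real multiple of these quantities.

### 4.3 Retrieval by distance

**Lemma 4.3 (Retrieval).** *Let $g\le k$, and let $B\ge1$ and all stream entries be moderate. Suppose that on each trajectory there is a map $z$ from configurations to $[-B,B]^g$ that keeps distinct configurations at distance at least 1. Suppose also that, with error at most $1/(64gB)$ per entry:*

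1. *at each target $n$, a set of key registers holds $z(C_n)$ and $\|z(C_n)\|^2$;*
2. *at position $n-1$, a set of query registers holds the same quantities;*
3. *at position $L$, the key registers hold zero.*

*Then one further head and a readout, both with moderate weights, give an $\varepsilon$-accurate induction circuit.*

The three lemmas are proved in Appendix A. They lead to our main result.

**Theorem 4.4 (Spatial in-context learning at constant width).** *For every grid, neighborhood, $V$, $T$ and $\varepsilon\in(0,1/2)$, there are $\varepsilon$-accurate induction circuits of the following kinds. All their weights and embedding entries are moderate.*

**(a) Two layers, no MLP.** *For every $h\ge6$, using at most $h$ heads in Layer 1,*

$$D=O\Big(\min\Big\{k,\ 1+2^d\Big(\frac kh+\Big(\frac{k^2}h\Big)^{1/3}\Big)\Big\}\Big).$$

*If $h\ge6\cdot4^dk^2$, then $D=23$ suffices.*

**(b) Two layers, four GELU neurons.** *For every $h\ge2$, using at most $h$ heads in Layer 1,*

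$$D=4\Big\lceil\frac{2^dk}{\lfloor h/2\rfloor}\Big\rceil+15.$$

*The Layer 1 matrices $W_{OV}$ have rank one, and one positional table serves all neighborhoods with at most $k$ offsets.*

**(c) Three layers, no MLP.** *The width and the number of heads are $2^{O(d)}$, independent of $k$, $V$, $L$, $T$ and $\varepsilon$.*

The proof is in Appendix B. Since $hV^{\lceil\lvert\mathcal U\rvert/h\rceil}\ge k$, part (a) implies the bound of [1] for every $h\ge6$. It also removes the MLP and the dependence on $V$. In part (c), the description of the neighborhood is spread over the positional table, at $2^{O(d)}$ numbers per position.

**Remark 4.5 (Stochastic rules).** The routing layers work on arbitrary arrays of states, and their error can be made arbitrarily small. They therefore combine with the prior token of [2, 6]. In the last head, use one-hot values, and give position $L$ the uniform value and the score $\log(V\alpha)$. The head's output then approximates the add-$\alpha$ estimate of the transition law as closely as desired. This costs $2V$ more coordinates.

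## 5 Two layers need nearly linear size

One might hope to store the neighborhood in the positional table at depth two as well. This is impossible for induction circuits.

**Theorem 5.1 (Two-layer lower bound).** *Let $d=1$, $k\ge4$, $L\ge24k$ and $p\ge1$. Fix $V$, $T$ and a two-layer architecture with a ReLU or GELU MLP, possibly empty. Suppose that for every neighborhood with at most $k$ offsets, some choice of weights and embeddings, with entries at most $2^p$ in absolute value, makes it an induction circuit. Then*

$$\Sigma=\Omega\big(k/\log^2(pk)\big).$$

*If, in addition, one positional table serves all these neighborhoods and the Layer 1 matrices $W_{OV}$ have rank one, then*

$$D\,(h+D_{\rm MLP})=\Omega\big(k/\log(pk)\big).$$

The proof is in Appendix C. Take $L=24k$, $V=T=2$ and $\varepsilon=1/4$, so that Theorem 4.4 has $p=\operatorname{poly}(k)$. The second bound shows that the tradeoff in Theorem 4.4(b) is optimal within its class, up to a factor $O(\log k)$, for all $2\le h\le k$. The first bound, together with part (b) at $h=4k$ and part (c), gives the following.

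**Corollary 5.2 (Depth separation).** *On these instances, with entries bounded by $2^{\operatorname{poly}(k)}$, the least size of an architecture that realizes induction circuits for all neighborhoods with at most $k$ offsets is between $\Omega(k/\log^2k)$ and $O(k)$ at depth two. At depth three it is $O(1)$.*

## 6 Conclusion and future work

Neither the neighborhood size nor the number of states forces a spatial induction head to be wide. At depth two, a nearly linear size is necessary, but it can be paid entirely in heads. At depth three, that cost disappears as well.

These results concern representation, and they use large weights and high precision. Some precision is unavoidable, since a constant number of coordinates must carry $\Omega(k\log V)$ bits to distinguish $V^k$ configurations. We do not treat $h=1$ or training dynamics, and our lower bound applies only to circuits that retrieve by attending to matches. Removing that condition, and reducing the exponential dependence on $d$ in part (c), are natural next problems.

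## A Deferred proofs of the lemmas

**Proof of Lemma 4.1.** Lagrange's formula gives the polynomial as

$$\sum_\nu w(\nu)\prod_{\mu\ne\nu}\frac{1-yQ^{-\mu}}{1-Q^{\nu-\mu}},\qquad 0\le\mu,\nu<K.$$

In each denominator, the factors with $\mu<\nu$ have absolute value at least 1. The remaining factors have product at least $1-\sum_{s\ge1}Q^{-s}\ge1/2$.

In each numerator, the coefficient of $y^\omega$ is, up to sign, a sum of at most $2^K$ products of $\omega$ distinct numbers $Q^{-\mu}$. Each product is at most $Q^{-\omega(\omega-1)/2}$. Hence

$$|c_\omega|\le2^{K+1}\|w\|_1\,Q^{-\omega(\omega-1)/2}.$$

For $\omega\ge2\nu+2$ we have $\omega\nu-\omega(\omega-1)/2\le-1$. Summing over the at most $K$ nonzero coefficients proves the claim. ∎

**Proof of Lemma 4.2.** Add $[n'\ne o]\log\eta$ to the score and use the scalar value $[n'\ne o]$. The head outputs $F_\eta=\eta Z/(1+\eta Z)$. Both bounds follow from

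$$\frac{F_\eta}\eta=\frac Z{1+\eta Z},\qquad \frac{2F_\eta-F_{2\eta}}{2\eta^2}=\frac{Z^2}{(1+\eta Z)(1+2\eta Z)}.\qquad∎$$

**Proof of Lemma 4.3.** Let $(z',q')$ be the query registers at $n-1$ and $(z,q)$ the key registers at $n'$. Use the bilinear score

$$\kappa\Big(2\langle z',z\rangle-q-q'+[n'=L]\big(q'-\tfrac12\big)\Big)-M\,[n'\text{ is neither a target nor }L].$$

The last indicator is linear in the basic coordinates. With exact registers, the score is $-\kappa\|z(C_n)-z(C_{n'})\|^2$ at a target $n'$ and $-\kappa/2$ at $L$. An error of $\zeta=1/(64gB)$ per entry changes these scores by at most $8\kappa gB\zeta=\kappa/8$. A moderate $M$ puts all remaining scores below $-\kappa$.

Thus matches beat position $L$ by at least $\kappa/4$, and $L$ beats every other position by at least $\kappa/4$. All but $Ne^{-\kappa/4}$ of the attention goes to matches if there are any, and to $L$ otherwise.

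Use the value $v(x_{n'})$. Every match has state $x_n$, so the output $\hat v$ is within $2Ne^{-\kappa/4}$ of $v(x_n)$ in the first case and of $0$ in the second.

Give state $x$ the logit $\beta\langle\hat v,v(x)\rangle$, where $\beta=V^2\log(V/\varepsilon)$. Distinct states satisfy $\langle v(x),v(x')\rangle\le1-8/V^2$. So $\hat v=v(x_n)$ gives $x_n$ probability at least $1-\varepsilon/2$, and $\hat v=0$ gives the uniform distribution. Changing each logit by at most $\epsilon'$ moves a softmax by at most $\epsilon'$ in total variation. It therefore suffices to choose $\kappa$ with $2\beta Ne^{-\kappa/4}\le\varepsilon/2$. This choice also gives the attention condition in Definition 3.1. ∎

## B Proof of the main theorem

**Proof roadmap.** In each case we fill the registers required by Lemma 4.3. Section B.1 does this with one layer and proves (a) and (b). Section B.2 does it with two layers and proves (c).

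### B.1 Two layers

**Step 1: Addresses.** Give the cell $(t,i)$ at position $n$, with $0\le i_l<W_l$, the address

$$a_n=2^dL\,t+\sum_li_l\prod_{l'>l}2W_{l'}.$$

The difference of two addresses determines $t-t'$ and the integer vector $i-i'$. Indeed, two candidates for $i_l-i'_l$ differ by less than $2W_l$, so reduction modulo $2W_d$, then $2W_{d-1}$, and so on recovers the coordinates in turn.

Each offset has at most $2^d$ integer representatives in $\prod_l(-W_l,W_l)$. Hence there are disjoint sets of *lags* $\Lambda_1,\dots,\Lambda_k$, each of size at most $2^d$, such that a cell $n'$ is the $r$-th parent of a target $n$ exactly when $a_n-a_{n'}\in\Lambda_r$.

Put $w=V^{r-1}$ on $\Lambda_r$. For a set $S$ of lags, define

$$z_S(n)=\sum_{\text{cells }n':\ a_n-a_{n'}\in S}w(a_n-a_{n'})\,(1+x_{n'}).$$

This is additive over disjoint sets $S$. If $S$ is a union of some of the $\Lambda_r$, then $z_S(n)$ is an integer function of the corresponding entries of $C_n$, and it determines those entries.

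**Step 2: Routing a set of lags.** Let $P_S$ be the polynomial of degree less than $|S|$ that equals $\log w$ on $S$. Put

$$G_S(\lambda)=P_S(\lambda)-M\prod_{\mu\in S}(\lambda-\mu)^2.$$

Then $G_S=\log w$ on $S$, and $G_S\le P_S-M$ at all other integers. If $|S|\le m$, then $G_S(a-a')$ is bilinear in the moment vectors $(1,a,\dots,a^{2m})$ and $(1,a',\dots,a'^{2m})$.

At position $n$, store the moment vectors of $a_n$ and $a_{n+1}$. Use the zero vector whenever the position concerned is not a cell, so that the $G_S$ term vanishes there. For the key registers, use sink $L$ and the score

$$G_S(a_n-a_{n'})+\log(1+x_{n'})-M[n'\ne L]\big([n'\text{ is a separator}]+[n=L]\big).$$

For the query registers, replace $a_n$ by $a_{n+1}$ and omit $[n=L]$.

The score at the sink is zero, and all parents of a target $n$ are visible from $n-1$. So the sum $Z$ of Lemma 4.2 approximates $z_S(n)$, at $n$ for keys and at $n-1$ for queries. For keys at position $L$ it approximates zero. The error is at most $NVe^{\max|P_S|-M}$, with the maximum taken over address differences.

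By Lagrange's formula, that maximum is moderate, since $|S|\le2^dk\le\Theta^2$. Thus one head writes $z_S$ and two heads write $z_S^2$, to any accuracy whose reciprocal is moderate, using moderate $M$ and $1/\eta$.

For a code with $g$ entries, the width is

$$9+(2g+2)+2(2m+1)=4m+2g+13.\tag{1}$$

**Step 3: Part (b).** Split all lags into at most $\lfloor h/2\rfloor$ sets of size at most $m=\lceil2^dk/\lfloor h/2\rfloor\rceil$. One key head and one query head per set write the scalar code $z=\sum_Sz_S$. Since

$$\operatorname{GELU}(\eta z)+\operatorname{GELU}(-\eta z)=\sqrt{2/\pi}\,\eta^2z^2+O(\eta^4z^4),$$

two neurons on each side write $z^2$ to the required accuracy. Equation (1) with $g=1$ gives the width. The positional table depends on the neighborhood only through the bound $m$.

**Step 4: Part (a).** Split the offsets into $g\le k$ groups of size at most $\lceil k/g\rceil$, with one code entry per group. Split the lags of each group into blocks $S_1,\dots,S_b$ of size at most $m=\lceil2^d\lceil k/g\rceil/b\rceil$. Empty sets contribute zero and need no head. We have

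$$\Big(\sum_jz_{S_j}\Big)^2=\sum_{j<j'}z_{S_j\cup S_{j'}}^2-(b-2)\sum_jz_{S_j}^2.$$

So an entry and its square take $b+2\big(b+\binom b2\big)\le3b^2$ heads. The squares of all entries are added into one register. Keys and queries together use at most $6gb^2$ heads. The routed sets have size at most $2m$, so (1) gives $D=8m+2g+13$.

Taking $g=1$ and $b=2^dk$ gives $m=1$ and $D=23$. For general $h$, put

$$H=\lfloor h/6\rfloor,\qquad g=\max\big\{1,\min\{H,\lfloor(k^2/H)^{1/3}\rfloor\}\big\},\qquad b=\lfloor\sqrt{H/g}\rfloor.$$

Then $6gb^2\le h$ and $m\le1+2^{d+2}k/\sqrt{gH}$. Also

$$\tfrac12\min\{H,(k^2/H)^{1/3}\}\le g\le1+(k^2/H)^{1/3}.$$

These inequalities give the second term of the minimum in (a).

For the bound $O(k)$, use the device of [8]. For each target $n$, form a polynomial of degree $2k$ in the key address, as in Step 2. It equals $\log V^{r-1}$ at the address of the $r$-th parent and is very negative at all other addresses. Store its coefficients at $n$ and at $n-1$, and use them as the query side of the score. The whole scalar code is then a single sum $Z$, so six heads and width $O(k)$ suffice. ∎

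### B.2 Three layers

**Step 1: Tiles and local addresses.** Let $\ell_l=\min(\rho,W_l)$. Cut axis $l$ into intervals with lengths in $[\ell_l,2\ell_l)$. A *tile* is a product of such intervals. Two tiles are *adjacent*, written $X\sim Y$, if on every axis their intervals are equal or cyclically consecutive. A tile has at most $3^d$ adjacent tiles, and these contain the parents of all its cells.

Put $\psi(i)=\sum_li_l\prod_{l'>l}4\ell_{l'}$. For a cell $i$ in a tile $X$ with lowest corner $X^-$ and highest corner $X^+$, define

$$a(i)=\psi(i-X^-),\qquad\bar a(i)=\psi(X^+-i).$$

Let $\iota(i)$ and $\bar\iota(i)$ count the cells of $X$ before and after $i$ in row-major order. Because side lengths are at least $\ell_l$,

$$a(i)\le4^{d-1}\iota(i),\qquad\bar a(i)\le4^{d-1}\bar\iota(i).\tag{2}$$

For $i\in X$ and $j\in Y$, adding $a(i)$ and $\bar a(j)$ produces no carries in the mixed radix $(4\ell_l)$. Given $X$ and $Y$, the sum therefore determines $i-j$, and it is less than $K=\prod_l4\ell_l\le\Theta$. So there is a function $w^{XY}$ on $\{0,\dots,K-1\}$ with

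$$w^{XY}\big(a(i)+\bar a(j)\big)=\begin{cases}V^{r-1}&\text{if }j=i+\delta_r\text{ in }\mathcal G,\\0&\text{if }j\text{ is not a parent of }i.\end{cases}$$

Set it to zero at arguments that do not occur. Let $c^{XY}_\omega$ be its coefficients from Lemma 4.1, with $c^{XY}_\omega=0$ for $\omega\ge K$.

Let $x_0$ be the state at position 0, and put $\xi(x)=V(x-x_0)/(1+x_0)$. We use the scalar code $z(C)=\sum_rV^{r-1}\xi(C_r)$. Distinct configurations have codes at distance at least $V/(1+x_0)\ge1$. For a target $(t,i)$ with $i\in X$,

$$z=\sum_{Y\sim X}\ \sum_{j\in Y}\ \sum_\omega c^{XY}_\omega\,Q^{\omega a(i)}\,Q^{\omega\bar a(j)}\,\xi(x_{t-1,j}).\tag{3}$$

Let $R=4^d$ and write $\omega=R\tau+\sigma$ with $0\le\sigma<R$. If $\tau>\max\{\iota(i),\bar\iota(j)\}$, then (2) gives $\omega\ge2(a(i)+\bar a(j))+2$. By Lemma 4.1, all such terms together contribute at most

$$LV^2\cdot K2^{K+1}\cdot KV^k/Q.\tag{4}$$

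It remains to compute the terms with $\tau\le\max\{\iota(i),\bar\iota(j)\}$.

**Step 2: Assigning terms to tokens.** A *job* is a pair $(t,X)$ with $t\ge1$. It has two kinds of *workers*. Each worker has an index $\tau$ and computes $R$ numbers $u_\sigma$. Below, $\omega=R\tau+\sigma$.

- For each $i'\in X$, the position just before $(t,i')$ is a *forward worker* of index $\tau=\iota(i')$. It computes
$$u_\sigma=\sum_{Y\sim X}\sum_{j\in Y}c^{XY}_\omega Q^{\omega\bar a(j)}\xi(x_{t-1,j}).$$
- For each $Y\sim X$ and $j'\in Y$, the cell $(t-1,j')$ is a *backward worker* of index $\tau=\bar\iota(j')$. It computes
$$u_\sigma=\sum_{j\in Y:\ \bar\iota(j)\ge\tau}c^{XY}_\omega Q^{\omega\bar a(j)}\xi(x_{t-1,j}).$$

In both cases, the sum over $j$ covers exactly the cells of $(t-1,Y)$ that the worker can see. Position 0 would compute zero, since $\xi(x_0)=0$, so we drop it as a worker.

The target $(t,i)$ *uses* the forward workers of its job with $\tau\le\iota(i)$ and the backward workers with $\tau>\iota(i)$. All of them lie strictly before the target, so they are also visible from the preceding position. Consider

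$$\sum_{\text{workers used}}\ \sum_\sigma Q^{(R\tau+\sigma)a(i)}\,u_\sigma.\tag{5}$$

Forward workers supply each term of (3) with $\tau\le\iota(i)$ once. Backward workers supply each term with $\iota(i)<\tau\le\bar\iota(j)$ once. No other terms occur. Hence (5) differs from $z$ by at most (4).

A separator works for only one job. Every other worker of $(t,X)$ lies in step $t-1$ or $t$, in a tile adjacent to $X$. For forward workers, this holds because a row-major predecessor differs by $0$ or $-1$ modulo $W_l$ in each coordinate. So a job shares workers with fewer than $3\cdot5^d$ other jobs. Color the jobs greedily with $3\cdot5^d$ colors, so that each position works for at most one job of each color. For each color $\chi$, reserve registers $u_{\chi,\sigma}$.

**Step 3: Layer 1.** In both routing layers the sink is position 0, and the key-side positional features are set to zero there.

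Label each pair (step, tile) by a distinct positive integer. Let $\operatorname{id}(n')$ be the label of cell $n'$. At separators put $\operatorname{id}=\bar a=0$. Use one head for each color, each $\sigma$, each of the at most $3^d$ adjacent tiles, and each sign. At a worker $n$, its score for $n'\ne0$ is

$$\log|c|+\omega\,\bar a(n')\log Q-M_1\big(\operatorname{id}(n')-\operatorname{id}^*\big)^2+\log(1+x_{n'}).$$

Here $c=c^{XY}_\omega$, $\omega$, and the label $\operatorname{id}^*$ of $(t-1,Y)$ depend only on $n$ and the head. If $n$ needs no term of that color, tile and sign, take $c=1$, $\omega=0$ and $\operatorname{id}^*=-1$. The score uses $O(1)$ positional coordinates, and at the sink it equals $\log(1+x_0)$.

Up to $e^{-M_1}$ times a moderate number, the sum $Z(n)$ of Lemma 4.2 is zero when no term is needed. Otherwise, up to the same error, it is

$$\sum_j|c|\,Q^{\omega\bar a(j)}\,\frac{1+x_{t-1,j}}{1+x_0}=\sum_j|c|\,Q^{\omega\bar a(j)}\Big(1+\frac{\xi(x_{t-1,j})}V\Big),$$

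where $j$ runs over the visible cells of $(t-1,Y)$ other than position 0.

The head writes $\pm VZ(n)$ into $u_{\chi,\sigma}$. The part not involving $\xi$ depends only on $n$, and we cancel it by a preload. The registers now approximate the numbers in Step 2. At position 0 they are exactly zero.

**Step 4: The Layer 2 kernel.** We describe the key registers, for which position $n$ serves the target $n$. The query registers are filled in the same way by separate heads, with position $n$ serving the target $n+1$.

Number the jobs by distinct positive integers and fix a color $\chi$. For $\theta\in[0,R)$, define $A_\theta(n,n')$ by

$$\log A_\theta=(R\tau+\theta)\,a\log Q-M_2(\mathrm{job}-\mathrm{job}^*)^2-M_2^{2(\tau-\iota)-1}[\text{forward}]-M_2^{2(\iota-\tau)+1}[\text{backward}].$$

The index $\tau$, the number $\mathrm{job}$ and the two indicators describe the role of $n'$ in color $\chi$. They are all zero if it has none. The quantities $a$, $\iota$ and $\mathrm{job}^*$ describe the target served by $n$. If there is none, they are $0$, $0$ and $-1$.

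This exponent is a sum of $O(1)$ terms of the form $\phi(n)\phi'(n')$. The penalties total at most $1/M_2$ on workers of color $\chi$ that the target uses, and at least $M_2$ elsewhere. Therefore

$$A_\theta=Q^{(R\tau+\theta)a}\big([n'\text{ is used in color }\chi]+O(1/M_2)\big),\qquad A_\theta=Q^{\theta a}A_0.\tag{6}$$

Write $(Au)(n)=\sum_{0<n'\le n}A(n,n')u(n')$. Using the actual register contents, put $z_\chi=\sum_\sigma A_\sigma u_{\chi,\sigma}$. By (5) and (6), $z_\chi$ approximates $z$ if the target's job has color $\chi$, and approximates zero otherwise. For keys at position $L$, every $z_\chi$ approximates zero. It therefore suffices to write $\sum_\chi z_\chi$ and $\sum_\chi z_\chi^2$.

**Step 5: Writing the code and its square.** The second identity in (6) gives, exactly,

$$z_\chi^2=\frac14\sum_{\sigma,\sigma'}\Big[\big(A_{(\sigma+\sigma')/2}(u_{\chi,\sigma}+u_{\chi,\sigma'})\big)^2-\big(A_{(\sigma+\sigma')/2}(u_{\chi,\sigma}-u_{\chi,\sigma'})\big)^2\Big].$$

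So we only need to write $Au$ and $(Au)^2$ for one kernel $A$ and one linear combination $u$ of registers, where $u(0)=0$.

Put $Z_\lambda=A(e^{\lambda u})$. This is a sum of the type in Lemma 4.2, with score $\log A+\lambda u(n')$ away from the sink and score zero at the sink. When $\lambda\max|u|\le1$,

$$\frac{Z_\lambda-Z_0}\lambda=Au+O\big(\lambda Z_0\max u^2\big),\qquad\Big(\frac{Z_\lambda-Z_0}\lambda\Big)^2=\frac{Z_\lambda^2-2Z_0Z_\lambda+Z_0^2}{\lambda^2}.$$

The terms $Z_0$ and $Z_0^2$ depend only on position, so they can be preloaded. The term $Z_0Z_\lambda$ is again a sum of the type in Lemma 4.2: for $n\ge1$, add $[n'\ne0]\log Z_0(n)$ to the score. Thus one head writes $Au$, and three heads write $(Au)^2$.

**Error budget.** The code satisfies $|z|\le B=V^{k+2}$, and Lemma 4.3 asks for accuracy $1/(64B)$. Choose the parameters in this order:

1. $Q$, to make the truncation error (4) small;
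2. $M_1$ and the Layer 1 value of $\eta$, to make the register errors small even after multiplication by the weights in (5);
3. $M_2$, to control the error in (6);
4. $\lambda$, and then the Layer 2 value of $\eta$, to control the errors in Step 5.

At each stage, the new error in $z$ and in $z^2$ is at most a moderate number fixed by earlier choices, multiplied by $1/Q$, $e^{-M_1}$, $\eta$, $1/M_2$ or $\lambda$. The exponents of $Q$ and $M_2$ that occur are polynomial in $\Theta$. Also, $|\log Z_0|\le\max|\log A|+\log N$. There are constantly many stages, so all weights and embedding entries are moderate.

Layer 1 has $O(5^d4^d3^d)$ heads and Layer 2 has $O(5^d16^d)$. Each head needs $O(1)$ coordinates. Lemma 4.3 supplies Layer 3, which proves (c). ∎

## C Proof of the lower bound

We use Warren's theorem [11] in the form given in [12]. If $s\ge P$, then $s$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables realize at most $(8e\Delta s/P)^P$ sign vectors in $\{-,0,+\}^s$. In particular, they realize at most $(8e\Delta s)^P$ for every $s\ge1$.

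Write $F=D_{\rm MLP}$ and $\Gamma=\log(pk)$. We may assume $h,D,F\le k$, since otherwise both conclusions hold.

**Step 1: A hard family.** Take $I,J\ge1$ with $IJ\le k-2$. For $1\le j\le J$ and $e\in\{0,1\}$, put $m_{j,e}=2I(2j+e)$. For a Boolean matrix $E=(E_{ij})$, with $0\le i<I$ and $1\le j\le J$, define

$$\mathcal N_E=\{0,1\}\cup\{m_{j,E_{ij}}-i:\ 0\le i<I,\ 1\le j\le J\}.$$

The numbers $m_{j,e}-i$ are distinct for distinct triples $(i,j,e)$, and they lie in $[4,6k]$.

For each $(i,j)$ we build one input. Mark off blocks 0, 1 and 2, each of length $8k$, starting at cells $0$, $8k$ and $16k$. The *site* of a block is its cell $i$. Step 0 is zero except for ones at:

- cells $i$ and $i+1$ of every block;
- cell $m_{j,0}$ of block 0, cell $m_{j,1}$ of block 1, and both of these cells of block 2.

Call the last four cells *group $j$*. Different groups are disjoint and do not depend on $i$.

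Only the three sites see ones at both offsets 0 and 1. A site has cell $m_{j,e}$ of its block as a parent exactly when $e=E_{ij}$. So sites 0 and 1 have different configurations in step 1, and the only match of site 2 is site $E_{ij}$.

Take the rule that outputs 1 on the configuration of site 1 and 0 on all others. Before site 2, step 1 then has a single one, at site 1. This input prefix does not depend on $E$.

Three tokens of step 1 matter: site 0, site 1, and the position just before site 2. At the last of these, consider the Layer 2 score of site 1 minus that of site 0. By Definition 3.1, this difference is at least $\log2$ if $E_{ij}=1$ and at most $-\log2$ if $E_{ij}=0$.

**Step 2: Summarizing the positional table.** Fix $i$, one of the three tokens, and a Layer 1 head. Consider the input in which all groups are zero. Let $j^*$ be a group that receives the most attention. Record the following real parameters:

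- the index $j^*$;
- the logarithm of the softmax denominator, and the attention-weighted mean value in $\mathbb R^{d_h}$;
- the same two quantities with group $j^*$ left out.

On input $(i,j^*)$, the head's output is obtained from the second summary by adding the four cells of the group. On input $(i,j)$ with $j\ne j^*$, it is obtained from the first summary by subtracting the four cells with state 0 and adding them with state 1. The subtracted cells carry at most half the weight, by the choice of $j^*$. In both cases the output has the form

$$\frac{\sum_l\pm e^{s_l}v_l}{\sum_l\pm e^{s_l}},\qquad\text{with at most nine terms and}\quad\sum_l\pm e^{s_l}\ge\tfrac12e^{\max_ls_l}.\tag{7}$$

As further parameters, take the embeddings of states 0 and 1, the positional embeddings of the $4J$ group cells, the input vectors of the three tokens for each $i$, the Layer 1 weights in factored form, and the Layer 2 score matrix. The total number of parameters is

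$$P=O\big(JD+I(D+hd_h)+\Sigma\big).$$

Every $s_l$ and $v_l$ in (7) is a polynomial of constant degree in them.

**Step 3: Algebraic approximation.** In (7), subtract $\max_ls_l$ from every exponent. Replace $e^y$ by zero for $y<-q$, and by a Taylor polynomial on $[-q,0]$. Replace GELU by ReLU outside $[-q,q]$, and by a Taylor polynomial inside. Degree $\operatorname{poly}(q)$ gives error at most $2^{-q}$ in each replacement.

After the subtraction, the denominators in (7) are at least $1/2$. The vectors $v_l$ and the subsequent weights have entries at most $(2^pk)^{O(1)}$, and both activations are 2-Lipschitz. So the score difference changes by at most $2^{-q}(2^pk)^{O(1)}$. For a suitable $q=O(p+\log k)$, this is less than $\log2$. The sign of the approximate difference then still determines $E_{ij}$.

**Step 4: Counting.** On all $IJ$ inputs together, the approximate computation consists of four rounds of sign tests:

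1. compare each $j^*$ with $j$;
2. compare the differences $s_l-s_{l'}$ with $0$ and $-q$;
3. compare the MLP pre-activations with $0$ and $\pm q$;
4. take the sign of the score difference.

Given the earlier outcomes, each round tests $\operatorname{poly}(k)$ fixed rational functions of degree $\operatorname{poly}(pk)$. The sign of a rational function is the sign of its numerator times its denominator. By Warren's theorem, each round multiplies the number of possible histories by at most $2^{O(P\Gamma)}$. Each of the $2^{IJ}$ matrices $E$ gives a different history. Hence, for an absolute constant $C_0\ge1$,

$$IJ\le C_0\Gamma\big(JD+I(D+hd_h)+\Sigma\big).\tag{8}$$

Choose $I=\lceil2C_0\Gamma D\rceil$. If $I>k-2$, then $\Sigma\ge D=\Omega(k/\Gamma)$ and we are done. Otherwise take $J=\lfloor(k-2)/I\rfloor$, so that $IJ\ge(k-2)/2$. The first term on the right of (8) is at most $IJ/2$, and $I(D+hd_h)=O(\Gamma\Sigma)$. Thus $k=O(\Gamma^2\Sigma)$, which is the first claim.

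**Step 5: A shared table and rank-one values.** Take $I=1$ and $J=k-2$. The positional embeddings are now constants, so they are no longer parameters. Each Layer 1 head needs only $O(D)$ parameters: the vectors $W_{QK}^\top y$ for the three tokens, the two factors of $W_{OV}$, and scalar summaries. The MLP needs $O(DF)$.

After Layer 1, the state of the querying token is a linear combination of $1+h+F$ vectors that do not depend on $j$. These are its input vector, the output directions of the heads, and the output directions of the neurons. The coefficients are quantities already computed in Steps 2 and 3. So the Layer 2 score matrix enters only through its action on these vectors, which takes $D(1+h+F)$ parameters.

Therefore $P=O(D(h+F))$, and Step 4 gives $k-2=O\big(\Gamma D(h+F)\big)$. ∎
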